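# Ex-Ante Admission under Arbitrary Feasibility Constraints: Every Serial Dictatorship Is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online ex-ante admission when the admitted devices compete under an arbitrary downward-closed feasibility constraint. Devices that have demand and pass a hidden random gate are processed in priority order, and each takes its favorite feasible service option. The controller knows neither the priorities, the preferences, the gate probabilities, nor the rewards. The constraint and the joint demand distribution may change adversarially. We show that every such system admits regret $\mathrm{poly}(N)\sqrt T\log T$, where $N$ is the total number of service options. No lower bound on gate probabilities, demand overlap, or reward gaps is needed. The proof rests on a localization theorem: if a family of rules makes every pairwise comparison of a candidate rule, then any error of the candidate forces a disagreement within the family on a prefix of the candidate's order. We also prove that the order alone can cost $\widetilde\Omega(M\sqrt T)$ with $M$ devices. Finally, regret can remain linear for exponentially long if the controller never probes, or if feasibility constraints are replaced by one-way blocking rules.

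## 1 Introduction

Many shared systems ration service by priority, while their operator controls only who may compete. Anonymous (2027) formulated the resulting bandit problem. A controller admits devices before their demands are realized, and a single unit of service goes to the highest-priority device that passes a random gate. For known gate probabilities, that work obtains regret $\widetilde O(M/(\underline qI_{\min})+\sqrt{MT})$, where $\underline qI_{\min}$ bounds from below the information rate of a pairwise comparison. It also shows how to skip comparisons that barely affect the decision.

Most systems, however, serve several devices at once. They have multiple servers, bandwidth budgets, interference graphs, or alternative routes, and the unit-capacity tools then fail. Admitting two devices reveals nothing about their order if both fit. One inversion can change the entire allocation, because blocking one device makes room for another. A blocked device also looks exactly like one whose gate failed. Treating the admission sets as unrelated arms leaves a factor $2^{M/2}$ in the regret. This leads to our question: *Can the decision-relevant part of a hidden priority order always be learned at polynomial cost, whatever the devices compete for?*

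We answer this question affirmatively. Our algorithm plans optimistically. Occasionally it truncates the planned set along the optimistic order, or omits one device. The analysis follows, for each pairwise comparison, the plausible model that asserts this comparison for the longest time. There are polynomially many such *witnesses*, and each can absorb only a bounded amount of contrary evidence. We show that every error of the optimistic model produces evidence against a witness. The main difficulty comes from devices with very small gate probabilities. Their conflicts are almost invisible, so truncation is too expensive a way to detect them. The localization theorem shows that they never need to be detected that way.

Our contributions are as follows. *1)* We prove a localization theorem for serial dictatorships under arbitrary downward-closed constraints (Theorem 1). *2)* We use it to obtain polynomial $\sqrt T$ regret with hidden priorities, preferences, gates, and rewards (Theorem 3). To our knowledge, no regret bound polynomial in the system size was known beyond unit capacity. *3)* We show that the exponent of $T$ is optimal among bounds polynomial in the system size, that probing is necessary, and that the result fails for general monotone blocking (Theorems 4 and 5). Appendix A discusses earlier work and credits the standard tools used.

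## 2 System Model and Problem Formulation

There are $M$ devices and $T\ge2$ slots. Device $i$ has a nonempty set $O_i$ of service options. These sets are disjoint, and $N=\sum_i|O_i|$. An *allocation* $S$ contains at most one option of each device. We write $S_i$ for that option, with $S_i=\bot$ if $i$ is unserved, and $S|_B$ for the restriction of $S$ to the devices in $B$. Adding or deleting one element is written $S+o$ or $B-j$.

Slot $t$ begins with an observed context $(p_t,\mathcal I_t)$, which an adversary may choose from the past. Here $p_t$ is any probability distribution on subsets of $[M]$. The nonempty family $\mathcal I_t$ of feasible allocations is closed under taking subsets, and its members have size at most $K$, where $K\geq1$. A device is *eligible* if one of its options is feasible on its own. Other devices play no role in the slot and are treated as having no demand.

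The controller selects $A_t\subseteq[M]$. A demand set $D_t\sim p_t$ is then drawn, and the devices in $A_t\cap D_t$ are the *contenders*. Each contender $i$ independently passes its gate with probability $\gamma_i\in[0,1]$, in which case it is *active*.

A *rule* $\rho$ consists of a priority order $\succ_\rho$ on the devices and a strict ranking of each $O_i$. Active devices are processed in priority order. Each takes its highest-ranked option that keeps the allocation feasible, and remains unserved if there is none. The system follows a fixed rule $\pi$.

The controller observes the contenders, the allocation $S_t$, and a reward for each $o\in S_t$. Given the past and $S_t$, this reward has mean $\theta_o\in[0,1]$ and $\sigma$-sub-Gaussian noise. Gate outcomes are not observed, and $\pi,\gamma,\theta$ are all unknown.

This model covers multi-unit capacities, matroids, knapsacks, conflict graphs, first-fit routing, and house allocation. The model of Anonymous (2027) is the case $|O_i|=1$ and $K=1$, with independent demands and known $\gamma$.

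**Regret Benchmark.** A *model* is a pair $w=(\rho,g)$ of a rule and a gate vector, and $w^\star=(\pi,\gamma)$. Let $F_t(A;w,\theta)$ be the expected total reward from admitting $A$ under $w$. The regret is
$$R_T=\sum_{t=1}^T\Big[\max_AF_t(A;w^\star,\theta)-F_t(A_t;w^\star,\theta)\Big].$$
Throughout, $C$ denotes a universal constant whose value may change between occurrences.

## 3 Service Mechanism under Known Parameters

Fix a feasible family $\mathcal I$, and let $G_\rho(Z)$ be the allocation produced from the active set $Z$. The *offer* $f_j^\rho(S)$ is the highest-ranked $o\in O_j$ for which $S|_{\{i:\,i\succ_\rho j\}}+o\in\mathcal I$, or $\bot$ if no such option exists. Induction along the priority order gives
$$G_\rho(Z)=S\iff S_j=f_j^\rho(S)\text{ for all }j\in Z,\ \text{ and }\ S_j=\bot\text{ for all }j\notin Z.\tag{1}$$
We use two immediate properties.

- **(P1)** The outcome of a device does not depend on which lower-priority devices are active.
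- **(P2)** If $m$ is unserved in $G_\rho(Z)$, then $G_\rho(Z)=G_\rho(Z-m)$.

Let $P_w^B$ be the law of the allocation under $w=(\rho,g)$ when the contender set is $B$. By (1), every $S$ that serves only devices in $B$ satisfies
$$P_w^B(S)=\prod_{j\in B}\Big[g_j\mathbf 1\{S_j=f_j^\rho(S)\}+(1-g_j)\mathbf 1\{S_j=\bot\}\Big].\tag{2}$$

With certain demands and gates, unit rewards, and a conflict graph, the oracle must find a maximum independent set. Planning is therefore NP-hard even when everything is known. Our results concern the statistical cost of learning.

## 4 Localization and Detection of Priority Misordering

A *comparison* is a statement of the form "device $e$ has priority over device $k$" or "device $i$ ranks $o$ above $o'$." There are at most $2N^2$ comparisons. A family $\Pi$ of rules *covers* a rule $\tau$ if every comparison made by $\tau$ is made by some member of $\Pi$. No single member has to resemble $\tau$.

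Let $Z[k]$ consist of the members of $Z$ that are among the $k$ highest-priority devices of $\tau$. Call $Z$ *regular* if $G_\rho(Z[k])=G_\tau(Z[k])$ for all $\rho\in\Pi$ and all $k$. Given a set $L$ of devices, call $Z$ *critical* if it is not regular but $Z-m$ is regular for every $m\in Z\cap L$. In our application, $L$ contains devices with small gate probabilities.

**Theorem 1 (Localization).** *Suppose that $\Pi$ covers $\tau$, that $\pi\in\Pi$, and that $Z$ is critical. Then some $\rho\in\Pi$ satisfies one of the following.*

*(a) $G_\rho(Z)\ne G_\pi(Z)$.*

*(b) For some $k<M$, the allocations $G_\rho(Z[k])$ and $G_\pi(Z[k])$ differ, and at least one of them serves every device in $Z[k]\cap L$.*

The conclusion involves $\tau$ only through its prefixes. It is still a counterfactual statement, since the controller cannot observe or repeat an active set. The next lemma makes it statistical. Write $H(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and recall that $\mathrm{TV}\le\sqrt H$.

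**Lemma 1 (Detection).** *Let $w=(\rho,g)$ and $w'=(\rho',g')$, and put $H(B)=H(P_w^B,P_{w'}^B)$. Let $R\subseteq B$ satisfy $g_j'>0$ for $j\in R$. Draw the active set $Z\subseteq B$ with gates $g$. Let $E$ be the event that $G_\rho(Z)\ne G_{\rho'}(Z)$ and every active device unserved in $G_\rho(Z)$ lies in $R$. Then*
$$\Pr(E)\le H(B)+\sum_{j\in R}\frac{8g_j}{(g_j')^2}\big[H(B)+H(B-j)\big].$$

The coefficient of device $j$ is about $1/g_j$, and the two alternatives of Theorem 1 handle it differently. Alternative (a) requires only omitting $j$ from the planned set. This changes the allocation with probability at most $\gamma_j$, so it can be done often. Alternative (b) requires a costly truncation, but allows $R$ to exclude every device of $L$. Both results are proved in Appendix B.

## 5 Prefix-Probing Priority and Reward Learning

**Confidence Sets.** Let $\Omega$ contain all models whose gate probabilities are multiples of $1/n_0$, where $n_0=MT^2$. Set
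$$\beta=\log(2T|\Omega|),\qquad \eta=\min\Big\{\frac1{12},\frac{(MN)^{3/2}\log(NT)}{\sqrt T}\Big\},\qquad\kappa=\frac{\eta}{M^2}.$$
Note that $\beta\le CN\log(NT)$. Define the likelihood $\Lambda_t(w)=\prod_{s\le t}P_w^{A_s\cap D_s}(S_s)$, where factor $s$ uses $\mathcal I_s$. Starting from $\mathcal V_1=\Omega$, let
$$\mathcal V_{t+1}=\Big\{w\in\mathcal V_t:\Lambda_t(w)\ge e^{-\beta}\max_{w'\in\mathcal V_t}\Lambda_t(w')\Big\}.\tag{3}$$
In slot $t$, let $\bar g_j$ and $\underline g_j$ be the largest and smallest values of $g_j$ in $\mathcal V_t$.

If option $o$ has been served $r\ge1$ times, its index $\bar\theta_o$ is its empirical mean plus $\sigma\sqrt{2\log(2NT^2)/r}$, clipped to $[0,1]$. Otherwise $\bar\theta_o=1$.

**The Probing Mask.** Given a rule $\tau$, number the devices in decreasing $\tau$-priority. Draw $k$ and $j$ independently and uniformly from $[M]$, and choose a mask $Y$ as follows.

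| Mask $Y$ | Probability |
|---|---|
| $[k]$ | $\eta$ |
| $[k]-j$ | $\eta$ |
| $\{j\}$ | $\eta$ |
| $[M]-i$, for each $i\in[M]$ | $\lambda_i=\kappa/(4M\max\{\kappa,\bar g_i\})$ |
| $[M]$ | the remainder, which is at least $1/2$ |

**Algorithm 1 (Prefix-Probing UCB).** In each slot $t$:

1. Observe $(p_t,\mathcal I_t)$.
2. Choose $\hat w_t\in\mathcal V_t$ and $\hat A_t\subseteq[M]$ to maximize $F_t(A;w,\bar\theta)$.
3. Draw a mask $Y_t$ for the rule of $\hat w_t$, and admit $A_t=\hat A_t\cap Y_t$.
4. Update the reward indices and apply (3).

## 6 Performance Analysis of Prefix-Probing Learning

A rounding argument in Appendix C.2 lets us assume $w^\star\in\Omega$. For a fixed slot, define
$$H_w(B)=H(P_w^B,P_{w^\star}^B),\qquad J(w,A)=\mathbb E_YH_w(A\cap Y),\qquad h_j(w)=H(\mathrm{Ber}(g_j),\mathrm{Ber}(\gamma_j)).$$
Let $\mathcal C$ be the following list of properties that a model may have:

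- making a specified comparison;
- $|g_j-\gamma_j|\ge2^{-l}$;
- $h_j(w)\ge2^{-l}$.

Here $j\in[M]$ and $l\in\{0,\dots,\lceil2\log_2n_0\rceil\}$, so $|\mathcal C|\le CN^2\log(NT)$. This list is used only in the analysis.

**Theorem 2 (Witness certificate).** *Suppose $w^\star\in\mathcal V_t$. For each $c\in\mathcal C$ held by some model in $\mathcal V_t$, let $w_c\in\mathcal V_t$ be any model with property $c$. Then every set $A$ of eligible devices satisfies*
$$\mathrm{TV}(P_{\hat w_t}^A,P_{w^\star}^A)\le C\Big(\eta+\frac{M^3}{\eta}\sum_cJ(w_c,A)\Big).$$

The witnesses $w_c$ are arbitrary, so they may be chosen in hindsight. This gives the main result.

**Theorem 3 (Regret under arbitrary constraints).** *For every rule, gate vector, reward vector, and adaptive sequence of contexts, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le C\Big[K(MN)^{3/2}\sqrt T\log(NT)+\sigma\sqrt{KNT\log(NT)}\Big].$$
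*With one option per device and $\sigma=O(1)$, the regret is $\widetilde O(KM^3\sqrt T)$.*

Both theorems are proved in Appendix C. Every probe is a subset of the planned set. The same proof therefore applies when the controller and the oracle are restricted to a downward-closed family of admission sets, such as a cardinality budget.

**Decision-Theoretic Lower Bounds.** In the next two results, each device has one option, demand is certain, the constraints are fixed, and gates and rewards are known. Only the priority order is hidden.

**Theorem 4 (Cost of the order and necessity of probing).**

*(a) Let $n=\max\{3,\lceil\log_4T\rceil\}$. There is a system with $M$ devices on which every policy satisfies, for some priority order,*
$$\mathbb E[R_T]\ge\Big\lfloor\frac{M}{2n+4}\Big\rfloor\frac{\sqrt T}{100}.$$

*(b) For every $n$ and $T\le2^{n-1}$, there are a system with $2n+4$ devices and a set of candidate orders with the following property. Any policy that admits only sets optimal under some candidate has $\mathbb E[R_T]\ge3T/64$ under some candidate.*

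Part (b) applies to plain optimism and to Thompson sampling over the candidates.

A feasibility constraint is mutual: an infeasible set cannot be served in any order. A *one-way blocking system* drops this symmetry. Each device has its own known upward-closed family of blocking sets. When active, it is served unless the set of devices served before it belongs to that family.

**Theorem 5 (One-way blocking is not polynomially learnable).** *For every $n$ and $T\le2^{n-1}$, there is a one-way blocking system with $4n+3$ devices on which every policy has $\mathbb E[R_T]\ge T/8$ for some priority order.*

Thus the sequential structure and the number of models do not by themselves explain Theorem 3. The constructions appear in Appendix D.

## 7 Conclusion

Ex-ante admission to any serial dictatorship with downward-closed constraints can be learned with polynomial $\sqrt T$ regret, however hard its priorities are to identify. We have not determined the optimal polynomial: with one option per device, a gap remains between $M$ and $KM^3$. Algorithm 1 also takes exponential time. Efficient versions for tractable constraint classes remain open, as does the case in which each resource has its own priority order.

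## A Related Work

**Admission and random consideration.** The closest work is Anonymous (2027), from which we take the gated model, the benchmark, and the aim of learning only what affects decisions. For unit capacity with informative comparisons, its bound has better dependence on $M$ than ours. That mechanism is the random consideration rule of Manzini & Mariotti (2014), studied for assortment optimization by Gallego & Li (2024) and Lu (2023). All of these models have one winner per round.

**Serial dictatorships.** Blum et al. (2014) learn hidden priorities and preferences in order to predict outcomes. In their setting the participating set is given and observed, and performance is measured by mistakes. Caragiannis & Rathi (2022) choose the order itself through queries. Sankararaman et al. (2021) and Xu et al. (2026) learn rewards in one-to-one markets, with a stable matching as the benchmark.

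**Causal bandits.** Omitting a device is an intervention on a system with an unknown causal order. Feng et al. (2023) prove an exponential lower bound for general causal models with an unknown graph. Their positive results, and those of Yan & Tajer (2024), concern generalized linear or linear mechanisms.

**Positioning of this work.** Likelihood confidence sets with exploration around an optimistic plan follow Liu et al. (2023). The Hellinger argument in Lemma 3 is standard (see Zhang, 2006), as is the semi-bandit reward calculation (see Kveton et al., 2015). General optimistic analyses require an eluder-type condition (Russo & Van Roy, 2013), and Theorem 4(b) shows that no polynomial condition of this kind holds here without probes. Our contribution is to identify probes that always suffice and to bound their cost uniformly over all gates. The tradeoff in Theorem 4(a) resembles apple tasting (Helmbold et al., 2000).

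## B Proofs for Localization and Detection

### B.1 Proof of Theorem 1

Number the devices in decreasing $\tau$-priority. Say that $\Pi$ *agrees at $k$* if $G_\rho(Z[k])$ is the same allocation $S^k$ for all $\rho\in\Pi$. It agrees at $0$, with $S^0=\emptyset$.

**Step 1: $\Pi$ disagrees somewhere.** Suppose that it agrees at every $k$. We prove by induction that $S^k=G_\tau(Z[k])$, which contradicts the irregularity of $Z$.

For each $e<k$, some $\rho\in\Pi$ has $e\succ_\rho k$. Property (P1) for this rule gives $S^k_e=S^{k-1}_e$. Hence
$$S^k|_{[k-1]}=S^{k-1}=G_\tau(Z[k-1]).$$
If $k\notin Z$, the induction step is complete. Otherwise let $Q=\{o\in O_k:S^{k-1}+o\in\mathcal I\}$. If $Q$ is empty, feasibility forces $S^k_k=\bot$, as under $\tau$.

If $Q$ is nonempty, downward closure shows that all its options are available to device $k$ under every $\rho\in\Pi$. Thus $k$ is served, $S^k_k\in Q$, and every rule in $\Pi$ ranks $S^k_k$ first in $Q$. Since $\Pi$ covers $\tau$, so does $\tau$. This completes the induction.

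**Step 2: the last disagreement.** Let $k$ be the largest index at which $\Pi$ disagrees. If $k=M$, then (a) holds. Otherwise $S^{k+1}$ is defined. We claim that if $\rho\in\Pi$ leaves some $m\in Z[k]\cap L$ unserved at $Z[k]$, then
$$G_\rho(Z[k])=S^{k+1}|_{[k]}.\tag{4}$$
Put $X=G_\rho(Z[k+1]-m)$. Property (P2), the regularity of $Z-m$, and (P1) for $\tau$ give
$$G_\rho(Z[k])=G_\rho(Z[k]-m)=G_\tau(Z[k]-m)=G_\tau(Z[k+1]-m)|_{[k]}=X|_{[k]}.$$
Device $m$ is active and unserved in this allocation, so $f_m^\rho(X|_{[k]})=\bot$. Downward closure gives $f_m^\rho(X)=\bot$. By (1), $X=G_\rho(Z[k+1])=S^{k+1}$, which proves (4).

Choose $\rho\in\Pi$ with $G_\rho(Z[k])\ne G_\pi(Z[k])$. The right side of (4) does not depend on the rule, so these two allocations cannot both leave a device of $Z[k]\cap L$ unserved. This is (b). □

### B.2 Proof of Lemma 1

On $E$, put $S=G_\rho(Z)$ and $S'=G_{\rho'}(Z)$. Let $j$ be the device of highest $\rho'$-priority on which they differ. It is active, and
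$$f_j^{\rho'}(S)=f_j^{\rho'}(S')=S'_j\ne S_j=f_j^\rho(S).$$
If $S_j\ne\bot$, then $P_{w'}^B(S)=0$ by (2). Allocations of zero $P_{w'}^B$-probability have total $P_w^B$-probability at most $H(B)$.

Otherwise $j\in R$, and $S$ belongs to
$$\mathcal S_j=\{S:S_j=\bot,\ f_j^\rho(S)=\bot,\ f_j^{\rho'}(S)\ne\bot\}.$$
Let $x=P_w^{B-j}(\mathcal S_j)$ and $y=P_{w'}^{B-j}(\mathcal S_j)$. By (P2) and independence of the gates,
$$\Pr(j\in Z,\ G_\rho(Z)\in\mathcal S_j)\le g_jx.$$
Equation (2) gives $P_w^B(\mathcal S_j)=x$ and $P_{w'}^B(\mathcal S_j)=(1-g_j')y$. By data processing,
$$|\sqrt x-\sqrt y|\le\sqrt{H(B-j)},\qquad\Big|\sqrt x-\sqrt{(1-g_j')y}\Big|\le\sqrt{H(B)}.$$
Consequently,
$$\tfrac12g_j'\sqrt x\le\Big(1-\sqrt{1-g_j'}\Big)\sqrt x\le\sqrt{H(B)}+\sqrt{H(B-j)}.$$
Squaring, multiplying by $4g_j/(g_j')^2$, and summing over $j\in R$ proves the lemma. □

## C Proofs for the Performance Guarantees

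### C.1 Proof of Theorem 2

Fix the slot and the set $A$. Write $\hat w=(\tau,\hat g)$, $P_w=P_w^A$, $J(w)=J(w,A)$, and $J=\sum_cJ(w_c)$. We first record the effect of gate errors under the true rule.

**Lemma 2.** *For $j\in A$, let $u_j=P_{w^\star}(f_j^\pi(S)\ne\bot)$. Every gate vector $g$ satisfies*
$$\max_{j\in A}u_j|g_j-\gamma_j|\le\mathrm{TV}(P_{(\pi,g)},P_{w^\star})\le\sum_{j\in A}u_j|g_j-\gamma_j|.$$

*Proof.* Couple the two runs using one uniform variable per gate. The first device whose outcomes differ has an offer other than $\bot$ in the true run, and has different gate outcomes in the two runs. Its offer is independent of its own uniform variable. A union bound gives the upper inequality.

For the lower inequality, consider $\mathbf 1\{S_j\ne\bot\}-g_j\mathbf 1\{f_j^\pi(S)\ne\bot\}$. Its means under the two laws are $0$ and $u_j(\gamma_j-g_j)$. On their supports it lies in $[-g_j,1-g_j]$, an interval of length one. □

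The definition of the mask gives, for every model $w$,
$$\begin{gathered}
H_w(A)\le2J(w),\qquad\sum_j\lambda_jH_w(A-j)\le J(w),\qquad\sum_{j\in A}h_j(w)\le\frac M\eta J(w),\\
\sum_kH_w(A[k])\le\frac M\eta J(w),\qquad\sum_{k,j}H_w(A[k]-j)\le\frac{M^2}\eta J(w).
\end{gathered}\tag{5}$$
The third inequality holds because a lone eligible contender is served exactly when it passes its gate.

Let $\mu_w$ be the law of the active set $Z\subseteq A$ under $w$, and put $\mu=\mu_{w^\star}$. Since $H$ is subadditive over products, every event $E$ satisfies
$$\mu(E)\le2\mu_w(E)+2\sum_{j\in A}h_j(w).\tag{6}$$
The same holds with $\mu$ and $\mu_w$ exchanged.

**Step 1: negligible and poorly estimated gates.** Let $\epsilon_j=\max_{w\in\mathcal V_t}h_j(w)$. A nonzero $\epsilon_j$ lies in $[n_0^{-2},2]$. Hence the witness of one of the properties $h_j\ge2^{-l}$ has $h_j\ge\epsilon_j/2$. These properties are distinct for distinct $j$, so (5) gives
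$$\sum_{j\in A}\epsilon_j\le\frac{2M}\eta J.\tag{7}$$
Define
$$U=\{j\in A:\bar g_j\le\kappa\ \text{ or }\ \bar g_j>2\underline g_j\}.$$
If $\bar g_j>2\underline g_j$, then $(1-2^{-1/2})\sqrt{\bar g_j}\le\sqrt{\bar g_j}-\sqrt{\underline g_j}\le2\sqrt{\epsilon_j}$, so $\bar g_j\le47\epsilon_j$. Every $w\in\mathcal V_t$ therefore satisfies
$$\mu_w(Z\cap U\ne\emptyset)\le\sum_{j\in U}\bar g_j\le\frac\eta M+\frac{CM}\eta J.\tag{8}$$
For $j\in A\setminus U$ and any two models in $\mathcal V_t$, the coefficient in Lemma 1 is at most $32/\bar g_j$.

**Step 2: disagreement on the whole set.** Let $w=(\rho,g)\in\mathcal V_t$. For $j\in A\setminus U$, we have $1/\bar g_j=4M\lambda_j/\kappa\le1/\kappa$. Apply Lemma 1 with $B=A$ and $R=A\setminus U$, taking $w$ and $w^\star$ in either order. By (5), both $\nu=\mu$ and $\nu=\mu_w$ satisfy
$$\nu\big(Z\cap U=\emptyset,\ G_\rho(Z)\ne G_\pi(Z)\big)\le\frac{CM}\kappa J(w)=\frac{CM^3}\eta J(w).\tag{9}$$

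**Step 3: disagreement on a prefix.** Set
$$L=\{j\in A\setminus U:\bar g_j\le1/(2M)\}.$$
For $w=(\rho,g)\in\mathcal V_t$, consider the event that $Z\cap U=\emptyset$ and alternative (b) of Theorem 1 holds for $\rho$ at index $k$. Apply Lemma 1 with $B=A[k]$ and $R=B\setminus(U\cup L)$. Its coefficients are at most $64M$, so its right side is at most
$$\Phi_k=65M^2H_w(A[k])+64M\sum_jH_w(A[k]-j).$$
The part of the event in which $\pi$ serves all of $Z[k]\cap L$ has $\mu$-probability at most $\Phi_k$. The part in which $\rho$ does so has $\mu_w$-probability at most $\Phi_k$. By (6) and (5),
$$\mu\big(Z\cap U=\emptyset,\ \text{(b) holds for }\rho\big)\le3\sum_k\Phi_k+2M\sum_{j\in A}h_j(w)\le\frac{CM^3}\eta J(w).\tag{10}$$

**Step 4: error of the optimistic rule.** Let $\Pi$ consist of $\pi$ and the rules of the witnesses. It covers $\tau$ because $\hat w\in\mathcal V_t$. Theorem 1, (9), and (10) show that the critical subsets of $A\setminus U$ have total $\mu$-probability at most $CM^3J/\eta$.

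Starting from an irregular $Z\subseteq A\setminus U$, delete members of $L$ for as long as this can be done while keeping the set irregular. The result is a critical set $Z'$ with
$$\mu(Z)=\mu(Z')\prod_{m\in Z\setminus Z'}\frac{\gamma_m}{1-\gamma_m}.$$
The sets leading to a given $Z'$ have total probability at most $\mu(Z')\prod_{m\in L}(1-\gamma_m)^{-1}$. This is at most $2\mu(Z')$, since $\sum_{m\in L}\gamma_m\le1/2$.

Any $Z$ with $G_\tau(Z)\ne G_\pi(Z)$ is irregular. Adding (8), and then changing measure by (6) and (7), we obtain
$$\mathrm{TV}(P_{\hat w},P_{(\pi,\hat g)})\le\mu_{\hat w}\big(G_\tau(Z)\ne G_\pi(Z)\big)\le C\Big(\eta+\frac{M^3}\eta J\Big).\tag{11}$$

**Step 5: error of the optimistic gates.** For each $j\in A$ with $\hat g_j\ne\gamma_j$, the witness $w^j=(\rho^j,g^j)$ of some property $|g_j-\gamma_j|\ge2^{-l}$ satisfies $|\hat g_j-\gamma_j|\le2|g^j_j-\gamma_j|$. The sums below run over these devices, and $\sum_jJ(w^j)\le J$. Using both inequalities of Lemma 2,
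$$\begin{aligned}
\mathrm{TV}(P_{(\pi,\hat g)},P_{w^\star})&\le2\sum_j\mathrm{TV}(P_{(\pi,g^j)},P_{w^\star})\\
&\le2\sum_j\Big[\mu_{w^j}\big(G_{\rho^j}(Z)\ne G_\pi(Z)\big)+\mathrm{TV}(P_{w^j},P_{w^\star})\Big].
\end{aligned}$$
By (8) and (9), the first terms sum to at most $\eta+CM^3J/\eta$. By (5), the second terms sum to at most
$$\sum_j\sqrt{2J(w^j)}\le\sqrt{2MJ}\le\eta+MJ/\eta.$$
Together with (11), this proves the theorem. □

### C.2 Proof of Theorem 3

**Rounding.** Round each $\gamma_i$ to a multiple of $1/n_0$, keeping the adversary's strategy fixed. The two gate sequences can be coupled to coincide with probability at least $1-MT/n_0=1-1/T$. Each value $F_t(A;w^\star,\theta)$ changes by at most $K/T^2$. The expected regret therefore changes by at most $3K$, and we may assume $w^\star\in\Omega$.

**Confidence event.** Let $J_t(w)=\mathbb E_{D\sim p_t}J(w,\hat A_t\cap D)$, computed with the mask distribution and constraint of slot $t$.

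**Lemma 3.** *With probability at least $1-1/T$, the model $w^\star$ lies in every $\mathcal V_t$, and every $w\in\Omega$ satisfies*
$$\sum_{t\le T:\,w\in\mathcal V_t}J_t(w)\le3\beta+2.$$

*Proof.* The ratio $\Gamma_t(w)=\Lambda_t(w)/\Lambda_t(w^\star)$ is a nonnegative supermartingale. Given the past and the current context, the square root of its factor for slot $t$ has mean $1-J_t(w)/2$. Hence $\sqrt{\Gamma_t(w)}\exp\big(\frac12\sum_{s\le t}J_s(w)\big)$ is also a nonnegative supermartingale.

Both processes start at one. By Ville's inequality, each ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. With probability at least $1-1/T$, neither does so for any $w$. The first bound keeps $w^\star$ in (3). If $w\in\mathcal V_{t+1}$, then $\Gamma_t(w)\ge e^{-\beta}$, so the second bound gives $\sum_{s\le t}J_s(w)\le3\beta$. The last slot in which $w$ is present adds at most $2$. □

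Sub-Gaussian concentration and a union bound over options and sample counts show that, with probability at least $1-1/T$, we also have
$$0\le\bar\theta_o-\theta_o\le b(r)$$
for all options in all slots. Here $r$ is the current sample count of $o$, $b(0)=1$, and $b(r)=2\sigma\sqrt{2\log(2NT^2)/r}$ for $r\ge1$.

**Choosing the witnesses.** Work on the event of Lemma 3. For each property $c$ held by some model in $\Omega$, let $w_c$ be a model with that property that remains longest in the confidence sets. These sets are nested. Thus $w_c\in\mathcal V_t$ whenever any model in $\mathcal V_t$ has property $c$.

Theorem 2 is a deterministic inequality, so it applies to this choice. Use it with $A=\hat A_t\cap D$ and average over $D\sim p_t$. Writing $d_t$ for the averaged total variation distance, we get
$$\sum_td_t\le C\eta T+\frac{CM^3}\eta\sum_c\ \sum_{t:\,w_c\in\mathcal V_t}J_t(w_c)\le C\Big(\eta T+\frac{M^3N^3\log^2(NT)}\eta\Big).\tag{12}$$

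**Regret decomposition.** Consider a slot in which $w^\star\in\mathcal V_t$ and the reward bounds hold. Optimism gives
$$\max_AF_t(A;w^\star,\theta)\le F_t(\hat A_t;\hat w_t,\bar\theta)\le F_t(\hat A_t;w^\star,\bar\theta)+Kd_t.$$
The mask changes the allocation with probability at most $3\eta+\sum_j\lambda_j\gamma_j\le4\eta$. The conditional expected regret of the slot is therefore at most
$$Kd_t+4K\eta+\mathbb E_t\sum_{o\in S_t}b(r_o(t)),$$
where $r_o(t)$ counts the earlier services of $o$.

At most $KT$ options are served in total. By Cauchy–Schwarz, every sample path satisfies
$$\sum_t\sum_{o\in S_t}b(r_o(t))\le N+4\sigma\sqrt{2KNT\log(2NT^2)}.$$
The failure events contribute $O(K)$. If $\eta<1/12$, substituting its value into (12) proves the theorem. If $\eta=1/12$, the stated bound follows from $R_T\le KT$. □

## D Proofs for the Lower Bounds

We identify each device with its only option, and rewards have no noise. Both constructions contain devices $u,z,v$ with
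$$\gamma_u=\tfrac12,\quad\gamma_z=\gamma_v=1,\qquad\theta_u=\theta_v=1,\quad\theta_z=\tfrac12.$$
They also contain *helpers* $x_l^0,x_l^1$ for $l\in[n]$, with gate probability one and reward zero. For $b\in\{0,1\}^n$, put $X_b=\{x_l^{b_l}:l\in[n]\}$.

In every order used, $u\succ z\succ v$, and $v$ is blocked when both $u$ and $z$ are served. These three devices yield at most $2$ when $u$ is active and at most $3/2$ otherwise, hence at most $7/4$ on average. They attain $7/4$ if all are admitted, $z$ is blocked exactly when $u$ is active, and nothing else blocks $v$. If $z$ is never blocked, checking the subsets of $\{u,z,v\}$ shows that they yield at most $3/2$.

### D.1 Proof of Theorem 4

**The hard instance.** Add a device $s$ with reward one and gate probability $g\le1/8$. A set is feasible unless it contains one of
$$\{u,z,v\},\qquad\{u,z\}\cup X_b\ \text{ for some }b,\qquad\{s,x\}\ \text{ for some helper }x.$$
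The candidate orders are
$$\begin{aligned}
\pi_\circ&:\ u\succ\text{helpers}\succ s\succ z\succ v,\\
\pi_b&:\ u\succ\text{helpers outside }X_b\succ s\succ X_b\succ z\succ v.
\end{aligned}$$
Call an admission set *complete* if it contains some $X_b$. Call it a *$b$-set* if its helpers are exactly $X_b$. The following facts hold.

1. An incomplete set never blocks $z$, so its value is at most $3/2+g\le13/8$ under every candidate.
2. Under $\pi_\circ$, a complete set blocks $s$. The optimal value is $7/4$.
3. Under $\pi_b$, a complete set that is not a $b$-set contains a helper above $s$. It gives the same allocation as under $\pi_\circ$.
4. Under $\pi_b$, the set $X_b\cup\{u,z,v,s\}$ has value $(1-g)\frac74+g\cdot\frac52=\frac74+\frac{3g}4$.
5. When $s$ is inactive, all candidates give the same allocation.

Thus an incomplete set loses at least $1/8$ under $\pi_\circ$. Any set other than a $b$-set loses at least $3g/4$ under $\pi_b$.

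**Coupling.** Run the policy under $\pi_\circ$. Let $n_\circ$ count its incomplete sets and $n_b$ its $b$-sets. Draw $b$ uniformly and independently, and run the policy under $\pi_b$ with the same randomness and gates. By facts 3 and 5, the runs can first separate only in a slot counted by $n_\circ$ or $n_b$ in which $s$ passes its gate. Hence
$$\Pr(\text{the runs separate})\le g\big(\mathbb En_\circ+T2^{-n}\big).\tag{13}$$

**Part (a).** Take $g=1/(8\sqrt T)$. Give prior probability $1/2$ to $\pi_\circ$ and spread the rest uniformly over the $\pi_b$. If $\mathbb En_\circ\ge1/(4g)$, the Bayes regret is at least $\frac12\cdot\frac18\cdot\frac1{4g}=\sqrt T/8$.

Otherwise (13) is at most $3/8$, because $2^n\ge\sqrt T$. At most one $b$ has $n_b>T/2$, so this event has probability at most $2^{-n}\le1/8$. With probability at least $1/2$, the run under $\pi_b$ therefore avoids $b$-sets in at least $T/2$ slots. The Bayes regret is then at least
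$$\frac12\cdot\frac12\cdot\frac T2\cdot\frac{3g}4=\frac{3\sqrt T}{256}\ge\frac{\sqrt T}{100}.$$

Now take $\lfloor M/(2n+4)\rfloor$ disjoint copies with separate constraints and independently drawn orders. Remaining devices have zero reward and no conflicts. Regret adds across copies. For any one copy, the others can be simulated by the policy's internal randomness, so the Bayes bound applies to each.

**Part (b).** Take $g=1/8$. Every set that is optimal under a candidate is complete, so $n_\circ=0$. Since $T\le2^{n-1}$, we have $n_b=0$ with probability at least $1/2$. On this event the runs coincide, and the regret under $\pi_b$ is at least $3T/32$. □

### D.2 Proof of Theorem 5

Add helpers $y_l^0,y_l^1$ with gate probability one and reward zero, and put $Y_b=\{y_l^{b_l}:l\in[n]\}$. Call a set *doubled* if it contains both $x_l^0$ and $x_l^1$ for some $l$. The blocking families are as follows.

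- Device $z$ is blocked by doubled sets and by sets containing $\{u\}\cup X_b\cup Y_b$ for some $b$.
- Device $v$ is blocked by doubled sets and by sets containing $\{u,z\}$.
- No other device is ever blocked.

Let $\pi_\circ$ be the order $u\succ\{x_l^c\}\succ z\succ\{y_l^c\}\succ v$. Obtain $\pi_b$ by moving $Y_b$ to just above $z$.

Under $\pi_\circ$, a doubled admission set has value at most $1/2$, and any other set never blocks $z$. Every value is therefore at most $3/2$. Under $\pi_b$, the set $X_b\cup Y_b\cup\{u,z,v\}$ has value $7/4$.

The orders $\pi_b$ and $\pi_\circ$ give identical allocations unless the admitted $x$-helpers are exactly $X_b$. Couple the two runs as before, with $b$ uniform. For $T\le2^{n-1}$, the run under $\pi_\circ$ never makes this choice with probability at least $1/2$. The run under $\pi_b$ then coincides with it and loses at least $1/4$ in every slot. Some $b$ therefore gives $\mathbb E[R_T]\ge T/8$. □
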